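# The Precision Limit of Compact Quantitative Cache Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely cache misses can be bounded by a *compact* analysis: a forward data-flow analysis that keeps $n^{o(1)}$ bits per node of an acyclic control-flow graph of size $n$. We consider one initially empty cache set of fixed associativity $k$. For every deterministic finite-state replacement policy, we give a compact linear-time analysis that subsumes the competitiveness constraints of Kahlen and Reineke. We prove unconditionally that no compact analysis offers a better guarantee for any sequence of LRU ages. For LRU the analysis is exact, and a near-linear variant remains exact on structured programs with loop bounds and non-recursive procedures. The best factor within which a compact analysis can bound the number of misses is exactly $k$ for FIFO, lies between $k-1$ and $2k-3$ for NMRU ($k\ge3$), and is unbounded for tree-PLRU ($k\ge4$).

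**Index Terms:** cache analysis, WCET analysis, competitiveness, LRU, FIFO, NMRU, lower bounds

## I. Introduction

To verify a real-time system, one needs a safe bound on the worst-case execution time (WCET) of each task. On a processor with caches, the quality of this bound depends heavily on how many cache misses the analysis can rule out.

For least-recently-used (LRU) replacement, two questions can be answered exactly: whether an access always hits [7], and whether a block misses at most once [8]. Neither answer determines the worst-case *number* of misses. That number can be found by enumerating cache states, but $n$ blocks give rise to about $n^k$ states at associativity $k$.

Prior work on other policies, such as FIFO and NMRU, points in two directions:

1. Bounds can be transferred from LRU [2]–[4]. Kahlen and Reineke [1] unify these transfers through competitiveness and block competitiveness. They prove the required inequalities by hand and leave automation as future work.
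2. Exact classification is PSPACE-complete when $k$ is part of the input [9].

This leaves open whether the detour through LRU gives away precision that another scalable analysis could recover. We answer this question for forward analyses that keep $n^{o(1)}$ bits per program point.

The answer depends on how a policy reacts when a block is *split*, so that its earlier and later accesses go to different blocks. In Figure 1, $\sigma$ arises from $\tau$ by splitting $a$ and $b$ after the second access. Under LRU this only adds misses. Under FIFO it halves the miss rate of the loop that follows.

```
τ         a b b a c a b c a b c a b
LRU(2)    ● ● ○ ○ ● ○ ● ● ● ● ● ● ●
FIFO(2)   ● ● ○ ○ ● ● ● ● ● ● ● ● ●

σ         d e b a c a b c a b c a b
LRU(2)    ● ● ● ● ● ○ ● ● ● ● ● ● ●
FIFO(2)   ● ● ● ● ● ○ ● ○ ● ○ ● ○ ●
```
*Fig. 1. Hits (○) and misses (●) on a sequence $\tau$ and on a split $\sigma$ of it.*

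Where many paths join, a small abstract state cannot record which blocks they accessed. It must therefore allow for $\tau$ even if every path looks like $\sigma$. We show that this loss is unavoidable, and that no further loss is necessary.

Our contributions, all for one initially empty cache set, are as follows:

- For every deterministic finite-state policy, we derive a sound linear-time analysis of acyclic programs automatically from the policy's definition. It subsumes the competitiveness constraints of [1] (Theorems 1 and 2).
- We prove that no compact analysis has a better guarantee for any sequence of LRU ages (Theorem 3).
- For LRU of fixed associativity, we compute the exact worst-case miss cost in linear time on acyclic programs (Theorem 5). On structured programs with loop bounds and non-recursive procedures, a near-linear number of operations suffices (Theorem 11).
- Under two mild conditions on the policy, only LRU has an exact compact analysis (Theorem 6).
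- We determine the best approximation factor of compact analyses for FIFO and tree-PLRU, and up to a factor of two for NMRU (Theorems 7–9).

## II. Preliminaries: Caches, Programs, and Analyses

### A. Caches

We study a single cache set with $k$ lines. Each line holds a memory block or is empty ($\bot$). A *policy* $P$ has a finite set $Q$ of control states. On a hit, the next control state depends on the current one and on the line that was hit. On a miss, the control state determines the line to be overwritten and the next control state. Runs start in a fixed control state with all lines empty.

Four policies serve as examples:

- $\mathrm{LRU}(k)$ overwrites the line that has been unused for longest.
- $\mathrm{FIFO}(k)$ overwrites the lines in round-robin order.
- $\mathrm{NMRU}(k)$ marks each accessed line and overwrites the first unmarked one. When an access marks the last unmarked line, a *flip* clears all other marks.
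- $\mathrm{PLRU}(k)$ places the lines at the leaves of a complete binary tree. Each inner node points to one child, and the pointers lead to the line to be overwritten. An access turns the pointers above its line away from that line.

A *stretch* is a contiguous part of an access sequence. A policy has *horizon* $L$ if, in every run, every stretch with $L$ distinct blocks hits or overwrites every line.

Clearly $\mathrm{LRU}(k)$ has horizon $k$. Under $\mathrm{FIFO}(k)$, a stretch that avoids a line uses at most $k-1$ resident blocks and loads at most $k-1$ more, so $2k-1$ is a horizon. Under $\mathrm{NMRU}(k)$, such a stretch contains at most one flip. It has at most $k-1$ blocks up to the flip and $k-2$ further ones after it, so $2k-2$ is a horizon.

### B. Programs

Until Section VIII, a *program* $G$ is an acyclic control-flow graph with an entry and an exit. Every entry-to-exit path is considered feasible, and every node lies on such a path. Each edge has a base cost. It may also access a block, in which case it has a miss penalty. Costs and penalties are non-negative integers. A program has *size at most* $n$ if it has at most $n$ edges and its block numbers, costs, and penalties are at most $n$.

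The cost of a path is the sum of its base costs and the penalties of its misses. We write $W_P(G)$ for the maximum cost of a path. With base costs 0 and penalties 1, this is the worst-case number of misses. Other penalties select the misses of one block or of one access.

### C. Analyses

An analysis is *sound* if it always returns at least $W_P(G)$, and *exact* if it always returns $W_P(G)$.

**Definition 1 (Forward and Compact Analyses).** Given a size bound $n$, a *forward analysis of width* $w(n)$ attaches a string of $w(n)$ bits to each node. The string at the entry is fixed. The string at any other node is a function of the labels of its incoming edges and the strings at their sources. The result is a function of the string at the exit. The analysis is *compact* if $w(n)=n^{o(1)}$.

These functions need not be monotone or efficiently computable. Classical must analysis combined with a longest-path computation is compact. Analyses that keep information about every block at every node are not.

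## III. Splits and Envelopes

### A. Notation

The *pattern* $\mathrm{pat}_P(\sigma)\in\{0,1\}^{|\sigma|}$ has a 1 at each miss of $P$ on $\sigma$, and $m_P(\sigma)$ is the number of these misses.

The *stack* of depth $L$ is the content of $\mathrm{LRU}(L)$, listed from the most recent block and padded with $\bot$. The *age* of an access is the position of its block on the stack, or $\infty$ if the block is absent. The access puts the block at the front, and drops the last entry if the block was absent. The sequence of ages is the *age trace* $\mathrm{age}_L(\sigma)$. It records the hits and misses of $\mathrm{LRU}(l)$ for all $l\le L$.

We recall the notions of [1], [2]. Policy $P$ is *$(\rho,c)$-miss-competitive* relative to $\mathrm{LRU}(l)$ if, from any state and on any sequence, its misses number at most $\rho$ times those of an initially empty $\mathrm{LRU}(l)$, plus $c$. It is *$(\rho,c)$-hit-competitive* if its hits number at least $\rho$ times those of $\mathrm{LRU}(l)$, minus $c$. The *block* variants require these inequalities for the accesses to each block separately.

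### B. Split Competitiveness and Envelopes

**Definition 2 (Split).** Choose $r$ gaps between consecutive accesses of $\tau$. At the $i$-th gap, choose a set $J_i$ of blocks to be *cut*. A sequence $\sigma$ of the same length is the resulting *$r$-gap split* of $\tau$ if $\sigma_t=\sigma_{t'}$ holds exactly when $\tau_t=\tau_{t'}$ and this block is not cut between $t$ and $t'$.

**Definition 3 (Split Competitiveness).** Policy $P$ is *$(\rho,c)$-split-competitive* if
$$m_P(\tau)\le\rho\cdot m_P(\sigma)+c$$
whenever $\sigma$ is a split of $\tau$. The *split ratio* $\alpha(P)\in[1,\infty]$ is the infimum of all $\rho$ for which this holds with some $c$.

**Definition 4 (Envelope).** The *envelope* of an age trace $a$ of depth $L$ is
$$E_{P,L}(a)=\{\mathrm{pat}_P(\tau)\mid \tau\text{ has a split with age trace }a\}.$$

### C. General Properties

**Lemma 1 (Effect of Splitting).** Let $\sigma$ be a split of $\tau$.

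1. No stretch has more distinct blocks in $\tau$ than in $\sigma$, and no access has a greater age in $\tau$ than in $\sigma$.
2. Run a policy, or the stack, on $\tau$, and overwrite a block by $\bot$ whenever it is cut. This yields the same pattern, or age trace, as the ordinary run on $\sigma$.

*Proof.* Accesses to equal blocks in $\sigma$ are accesses to equal blocks in $\tau$. This gives the claim on stretches. It also shows that the preceding access to the same block is at least as recent in $\tau$, which gives the claim on ages. For part 2, the name that a block had in $\sigma$ before a cut is never accessed again, so it behaves like $\bot$. ∎

**Lemma 2 (Computing the Split Ratio).** The ratio $\alpha(P)$ is computable. If it is finite, then $P$ is $(\alpha(P),c)$-split-competitive for some $c$.

*Proof.* We use the quotient construction of [2]. Run two copies of $P$ on the same sequence, and allow blocks of the second to be overwritten by $\bot$. Up to renaming of blocks, the reachable pairs of states form a finite graph. By Lemma 1, its walks describe exactly the pairs of patterns of a sequence and a split.

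Every cycle can be repeated, and every walk decomposes into simple cycles and a remainder of bounded length. So $\alpha(P)$ is the largest ratio of the two miss counts on a simple cycle containing a miss. The number of nodes can serve as $c$. ∎

**Lemma 3 (Ages Determine Patterns).** If $P$ has horizon $L$, then $\mathrm{age}_L(\sigma)$ determines $\mathrm{pat}_P(\sigma)$.

*Proof.* By the horizon property, every cached block is on the stack. Suppose we know the control state and the stack position of each line's block. The next age then determines which line is hit, if any, and how this information changes. The claim follows by induction. ∎

The envelope satisfies the inequalities of [1] without their having to be known.

**Theorem 1 (Envelopes Subsume Competitiveness).** Let $y\in E_{P,L}(\mathrm{age}_L(\sigma))$ and $l\le L$. Compared with the run of $\mathrm{LRU}(l)$ on $\sigma$, the pattern $y$ satisfies every $(\rho,c)$-miss and -hit inequality, and every $(\rho,0)$-block-miss and -block-hit inequality, that holds for $P$ relative to $\mathrm{LRU}(l)$.

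*Proof.* Let $y=\mathrm{pat}_P(\tau)$, where $\tau$ has a split $\hat\sigma$ with the same age trace as $\sigma$. By Lemma 1, $\mathrm{LRU}(l)$ hits on $\tau$ wherever it hits on $\sigma$. Applying miss or hit competitiveness to $\tau$ proves the first claim.

For the second, divide the accesses to a block of $\sigma$ into groups. Each group consists of one $\mathrm{LRU}(l)$ miss and the $j\ge0$ hits that follow it. A finite age, together with the earlier ages, identifies the preceding access to the same block. Hence a group consists of consecutive accesses to one block in $\hat\sigma$, and therefore also in $\tau$.

On the stretch of $\tau$ spanned by the group, an initially empty $\mathrm{LRU}(l)$ has one miss and $j$ hits for this block. Block competitiveness applies from any state of $P$. So $y$ has at most $\rho$ misses, or at least $\rho j$ hits, in the group. Summing over the groups completes the proof. ∎

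All block-competitiveness bounds in [1] have additive constant 0 and are thus covered.

## IV. The Envelope Analysis

**Theorem 2 (Envelope Analysis).** For every policy $P$ and depth $L$, there is a forward analysis of width $O(\log n)$ and running time $O(n)$ whose result $U$ satisfies
$$W_P(G)\;\le\;U\;\le\;\max_{\pi}\ \max_{y\in E_{P,L}(\mathrm{age}_L(\pi))}\mathrm{cost}(\pi,y).$$
Here $\pi$ ranges over the paths of $G$, and $\mathrm{cost}(\pi,y)$ is the cost of $\pi$ under pattern $y$. Time is measured on a word RAM. The hidden constants are polynomial in $|Q|\cdot(L+2)^{k+L}$.

The analysis has two ingredients: a finite graph that generates the envelope, and a rule for discarding all but a bounded number of stacks.

### A. The Type Graph

A *configuration* is a pair $(p,z)$ of a cache state of $P$ and a stack of depth $L$, which may contain $\bot$ at any position. A *step* overwrites any chosen entries of $z$ by $\bot$ and then accesses one block in both components. Its label is the age of the access in $z$, together with the hit or miss in $p$.

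A *type* is a configuration up to renaming of blocks. Each line is empty, equals a stack entry, or holds a block that is not on the stack. So there are at most $|Q|(L+2)^k2^L$ types. The steps induce a labeled graph on the types, whose initial node $x_0$ is the type of the empty configuration.

Steps commute with renaming, so every walk from $x_0$ is realized by some access sequence $\tau$. By Lemma 1, a walk labeled with age trace $a$ and pattern $y$ therefore satisfies
$$y\in E_{P,L}(a).\tag{1}$$

### B. Representative Stacks

The following lemma uses the rank method for representative families [13], [14].

**Lemma 4 (Pruning).** Every finite family of weighted stacks has a subfamily of at most $(L+1)^L$ stacks with the following property. For each stack $s$ in the family and each set $F$ of at most $L$ blocks, the subfamily contains a stack $s'$ of at least the same weight such that
$$s'_i=s_i\quad\text{or}\quad s'_i\notin F\qquad\text{for all } i.\tag{2}$$

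*Proof.* Identify $\bot$ with 0 and the blocks with $1,\dots,n$, in a prime field with between $n+1$ and $2n$ elements. Let
$$\varphi(s)=\big(s_1^{e_1}\cdots s_L^{e_L}\big)_{0\le e_1,\dots,e_L\le L}.$$
Scan the stacks in order of non-increasing weight. Keep a stack if its vector lies outside the span of the vectors kept so far. At most $(L+1)^L$ stacks are kept.

Given $s$ and $F$, consider
$$f(X_1,\dots,X_L)=\prod_{i=1}^{L}\ \prod_{b\in F\setminus\{s_i\}}(X_i-b).$$
This polynomial has degree at most $L$ in each variable, so $f(X)$ is a linear function of $\varphi(X)$. We have $f(s)\ne0$, and $\varphi(s)$ is a linear combination of vectors of kept stacks of at least the same weight. Thus $f(s')\neq0$ for one of these stacks, which is (2). ∎

### C. The Analysis and Its Correctness

Each node receives a table of entries $(x,s,C)$, each consisting of a type, a stack, and a cost. The entry node receives $(x_0,\bot^L,0)$.

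- An edge without an access adds its base cost to $C$.
- An edge that accesses $b$ determines the age of $b$ in $s$ and follows every type-graph edge from $x$ that carries this age. It updates $s$ and adds the base cost. It also adds the penalty if the type-graph edge is labeled as a miss.

After each incoming edge has been processed, Lemma 4 is applied to the entries of each type, with their costs as weights. The result $U$ is the largest cost at the exit.

*Proof of Theorem 2.* A table has boundedly many entries of $O(\log n)$ bits each. Pruning is Gaussian elimination in bounded dimension, which needs no divisions. This gives the bounds on width and time.

Every entry at the exit arises from a path $\pi$ and a walk in the type graph labeled with $\mathrm{age}_L(\pi)$. The upper bound on $U$ thus follows from (1).

For soundness, fix a path. At any point on it, let $p$ be the true cache state and $\nu$ the sequence of remaining accesses. Call position $i$ of a stack $s$ *live* if, when $s$ is run on $\nu$, the entry $s_i$ is accessed before it is dropped. Explicitly, $s_i$ must occur in $\nu$, and the set $D$ of blocks preceding its first occurrence must satisfy
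$$|D|+|\{j<i\mid s_j\notin D\}|<L.\tag{3}$$

An entry $(x,s,C)$ *covers* the path if $C$ is at least the true cost so far, and some configuration $(p,z)$ of type $x$ has $z_i=s_i$ at all live positions of $s$. The initial entry covers the path. We show that a covering entry exists throughout.

*Accesses.* Let $b$ be the next block. Overwrite by $\bot$ every $z_i$ that differs from $s_i$. If $b=s_i$, then $i$ is live and $z_i=b$. If $b$ is not in $s$, it is now not in $z$ either. Hence $b$ has the same age in both stacks.

The analysis therefore follows the type-graph edge of this step, which carries the true hit or miss. Both stacks are rearranged in the same way. Every live position of the new stack is the front or descends from a live position. So the new entry covers the path.

*Pruning.* Let $F$ consist of the first $L$ distinct blocks of $\nu$, or of all its blocks if there are fewer. Lemma 4 retains an entry $(x,s',C')$ with $C'\ge C$ that satisfies (2).

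Suppose $i$ is live in $s'$. Then $|D|<L$, so $D\cup\{s'_i\}\subseteq F$. By (2), $s'_i=s_i$, and $s'_j\in D$ implies $s_j\in D$. Thus (3) also holds for $s$. So $i$ is live in $s$, and $z_i=s_i=s'_i$. The retained entry covers the path.

At the exit, $U$ is therefore at least the cost of the path. ∎

By Theorem 1, $U$ is at most any bound obtained by maximizing over paths and patterns subject to the competitiveness constraints of [1] for $l\le L$. This holds even if those constraints are supplied with exact LRU information.

## V. Optimality of the Envelope Analysis

Fix a sequence $\tau$, an $r$-gap split $\sigma$ with $r\ge1$, and a vector $\lambda$ of penalties, one per position. A *$\sigma$-program* is a program in which every path has base cost 0, carries the penalties $\lambda$, and accesses $\sigma$ up to a renaming of blocks. Its worst-case cost is $\lambda\cdot\mathrm{pat}_P(\sigma)$.

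Both proofs in this section use the following naming scheme. The gaps divide $\tau$ into segments $0,\dots,r$. To *execute a segment under a tuple* $t=(t_1,\dots,t_r)$ means to replace each of its blocks $\beta$ by the block
$$\big(\beta,\ (t_i)_{i:\,\beta\in J_i}\big).$$
Executing all segments under the same tuple gives a renaming of $\tau$. If instead, at each gap $i$, coordinate $i$ changes and no other does, we obtain a renaming of $\sigma$.

### A. Compact Analyses

**Theorem 3 (Envelopes Are Unavoidable).** There is a constant $\delta>0$, depending on $\tau$ and $r$, such that the following holds for all large $n$. Every sound forward analysis for $P$ of width at most $\delta n^{1/(2^r-1)}$ returns at least $\lambda\cdot\mathrm{pat}_P(\tau)$ on some $\sigma$-program of size at most $n$.

*Proof.* Let the width be $w\ge1$. For $j=r,\dots,1$, put
$$N_j=1+w\prod_{i>j}N_i.$$
By induction, $\prod_j N_j\le(2w)^{2^r-1}$.

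For non-empty sets $A_j\subseteq\{1,\dots,N_j\}$ and values $b_j\in\{1,\dots,N_j\}$, we define a program $G(A,b)$. For each level $j=0,\dots,r$ and each *context* $(a_{j+1},\dots,a_r)\in A_{j+1}\times\dots\times A_r$, it contains a chain that executes segment $j$ under the tuple
$$(b_1,\dots,b_j,a_{j+1},\dots,a_r).$$
The chains of level 0 start at the entry. A chain of level $j\ge1$ starts at a node that joins, in increasing order of $a_j\in A_j$, the chains of level $j-1$ with context $(a_j,a_{j+1},\dots,a_r)$. The chain of level $r$ ends at the exit.

The numbers of edges and of possible block names are $O(|\tau|(2w)^{2^r-1})$. For suitable $\delta$, all these programs therefore have size at most $n$ under one common numbering of the blocks.

We now choose sets $A_j,A'_j$ and values $b_j\in A_j\setminus A'_j$ for $j=1,\dots,r$ in turn. We maintain that, for every possible context, the join node of level $j$ receives the same string under the sets $A$ as under the sets $A'$.

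Suppose the earlier levels are settled. The strings at the join nodes of level $j$, over all possible contexts, are then a function of the $j$-th set alone. Together they have $N_j-1$ bits. There are $2^{N_j}-1>2^{N_j-1}$ non-empty sets, so two of them yield the same strings. Name these two sets so that $A_j\setminus A'_j$ is non-empty, and pick $b_j$ from this difference.

The analysis thus returns the same result on $G(A,b)$ and $G(A',b)$. The first program has a path that uses the tuple $b$ throughout. By soundness, the result is at least $\lambda\cdot\mathrm{pat}_P(\tau)$. In the second program, every path changes coordinate $j$ at gap $j$, because $b_j\notin A'_j$. So it is a $\sigma$-program. ∎

Theorems 2 and 3 match for every age trace $a$ and all penalties $\lambda$. Consider the programs with base costs 0 whose paths all have this trace and these penalties. The envelope analysis never returns more than
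$$\max\{\lambda\cdot y\mid y\in E_{P,L}(a)\}$$
on these programs. Every sound compact analysis returns at least this much on one of them.

**Corollary 1 (Optimal Approximation Factor).** Let $W$ denote the worst-case number of misses.

1. If $P$ has a horizon $L$ and is $(\rho,c)$-split-competitive, then the envelope analysis of depth $L$ satisfies $W\le U\le\rho W+c$. One may take $\rho=\alpha(P)$, with a suitable $c$.
2. For any policy $P$, any $\rho<\alpha(P)$, and any $c$, no sound compact analysis guarantees $U\le\rho W+c$.

*Proof.* For part 1, Theorem 2 gives $U\le m_P(\tau)$, where $\tau$ has a split $\hat\sigma$ with the age trace of some path. By Lemma 3, $m_P(\hat\sigma)\le W$. Now apply split competitiveness and Lemma 2. For part 2, choose a split with $m_P(\tau)>\rho\,m_P(\sigma)+c$ and apply Theorem 3. ∎

### B. Arbitrary Algorithms

An algorithm of any other form that beats the envelope in near-linear time would yield fast cycle detection.

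**Theorem 4 (Reduction from Cycle Detection).** Suppose a sound analysis for $P$ runs in time $n^{1+o(1)}$ and returns less than $\lambda\cdot\mathrm{pat}_P(\tau)$ on all $\sigma$-programs. Then, for every fixed $g\ge3$, cycles of length $g$ in directed graphs with $m$ edges can be detected in time $m^{2-1/r+o(1)}$. In particular, for $r=1$, triangles can be detected in time $m^{1+o(1)}$.

*Proof.* Color coding [15] reduces the problem to $O(\log m)$ instances with layers $V_0,\dots,V_{g-1}$, in which each edge leads to the cyclically next layer. Replace each vertex of $V_0$ by a source and a sink. In the resulting acyclic graph $H$, we must decide whether some source reaches its own sink. Identify $V_0$ with a set of tuples in $\{1,\dots,N\}^r$, where $N=O(m^{1/r})$.

For each segment and each $t\in V_0$, create a chain that executes the segment under $t$. For each gap $i$ and each choice of the coordinates other than $i$, create a copy of $H$ without accesses. In the copy that agrees with $t$, connect the chain of segment $i-1$ for $t$ to the source $t$, and connect the sink $t$ to the chain of segment $i$ for $t$.

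Add an entry and an exit, and delete all nodes that lie on no path between them. If nothing remains, there is no cycle. Otherwise we have a program of size $O(mN^{r-1})=O(m^{2-1/r})$.

If a source reaches its own sink, some path keeps its tuple throughout, and the analysis returns at least $\lambda\cdot\mathrm{pat}_P(\tau)$. If not, every path changes exactly coordinate $i$ at gap $i$. We then have a $\sigma$-program, and the analysis returns less. ∎

The conclusion would contradict the $k$-Cycle Hypothesis as stated in [19]. Other hypotheses of this kind have recently been refuted [20], so we state only the reduction and do not assume the hypothesis anywhere.

## VI. Exactness for LRU

**Theorem 5 (Exact Analysis: $\mathrm{LRU}(k)$).** For $P=\mathrm{LRU}(k)$ and $L=k$, the envelope analysis is exact and runs in time $k^{O(k)}n$.

*Proof.* By Lemma 1, a pattern in the envelope of a path can have a miss only where the path has age $\infty$, which is a true miss. Penalties are non-negative, so the two bounds of Theorem 2 coincide. The running time follows from $|Q|=k!$. ∎

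Tables of size $k^{\Omega(k)}$ are necessary. Let a program access the blocks $1,\dots,k$ in any order from a non-empty set $A$ of orders. After joining, let it access block 0 and then $1,\dots,k$ in one fixed order. Some path has only misses if and only if this order belongs to $A$. An exact forward analysis must therefore distinguish all sets $A$ at the join, which takes at least $k!-1$ bits.

Call a policy *stutter-invariant* if repeating the access just made never changes its state. All four policies of Section II have this property.

**Theorem 6 (Uniqueness of LRU).** Let $P$ be a stutter-invariant policy with $k$ lines and a horizon. Then $P$ has an exact compact analysis if and only if it has the same pattern as $\mathrm{LRU}(k)$ on every sequence. Otherwise, every exact forward analysis has width $\Omega(n)$, even for penalties in $\{0,1\}$.

*Proof.* One direction is Theorem 5. For the other, note that a policy which hits whenever $\mathrm{LRU}(k)$ does always holds the blocks of $\mathrm{LRU}(k)$, and hence no others. So if the patterns differ, there is a sequence $u\,x\,v\,x$ whose last access misses under $P$, where $v$ avoids $x$ and has fewer than $k$ distinct blocks. The sequence $v$ is non-empty. Let $v_1$ be its first block.

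Let $L$ be a horizon. Let $u'$ be a copy of $u$ on fresh blocks, and let $j_1,\dots,j_L$ be further fresh blocks. After $u'j_1\cdots j_L$, every line holds one of $j_1,\dots,j_L$. After $v$, at most $k-1$ lines hold blocks of $v$, so some $j_i$ is still cached. Put
$$\sigma=u'\,j_1\cdots j_L\,v\,j_i,\qquad \tau=u\,x^{i}\,v_1^{L-i}\,v\,x.$$

The last access of $\sigma$ hits. By stutter invariance, the last access of $\tau$ misses. Moreover, $\sigma$ is a split of $\tau$: cut all blocks at every gap adjacent to the $L$ middle accesses, but do not cut $x$ after its $i$-th copy.

Introduce these cuts one gap at a time. At some point the last access changes from a miss to a hit. This gives a 1-gap split with the same property. Apply Theorem 3 with penalty 1 on the last access and 0 elsewhere. ∎

## VII. Split Competitiveness of FIFO, NMRU, and PLRU

The loops used below for FIFO and PLRU are domino effects of a known kind [5], [11]. Our purpose is to show that cuts at a single gap trigger them.

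**Theorem 7 (Split Competitiveness: $\mathrm{FIFO}(k)$).** $\mathrm{FIFO}(k)$ is $(k,0)$-split-competitive, and $\alpha(\mathrm{FIFO}(k))=k$.

*Proof.* Any $k+1$ consecutive FIFO misses go to distinct blocks. So the stretch from miss $1+jk$ to miss $1+(j+1)k$ of $\tau$ has at least $k+1$ distinct blocks in any split $\sigma$. The run on $\sigma$ must miss in this stretch after its first access. It also misses on the very first access of $\sigma$. For non-empty $\tau$, this gives
$$m(\sigma)\ge1+\lfloor(m(\tau)-1)/k\rfloor\ge m(\tau)/k.$$

For the lower bound, let
$$\tau=(1,\dots,k)\,(k,\dots,1)\,(0,1,\dots,k)^T,$$
and cut all blocks after the first $k$ accesses. On $\tau$, the second pass hits and every access in the loop misses. On $\sigma$, the second pass loads the blocks in reverse order. In the loop, a miss on $j$ then evicts $j-1$ modulo $k+1$, which is next accessed $k$ steps later. So every $k$-th access misses, and the ratio tends to $k$ as $T$ grows. ∎

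**Theorem 8 (Split Competitiveness: $\mathrm{NMRU}(k)$).** For $k\ge3$, $\mathrm{NMRU}(k)$ is $(2k-3,0)$-split-competitive, and $\alpha(\mathrm{NMRU}(k))\ge k-1$.

*Proof.* Partition $\sigma$ into stretches that each start with a miss and contain no other. We show that $\tau$ has at most $2k-3$ misses in each. The first stretch accesses a single block, so consider a later one.

The block accessed just before the stretch is marked and survives the miss. Together with this access, the stretch thus has at most $k$ distinct blocks in $\sigma$. By Lemma 1, the corresponding set $S$ of blocks in $\tau$ also has at most $k$ elements.

On $\tau$, each miss marks a new line. So the stretch has at most $k-1$ misses up to and including its first flip. If there are exactly $k-1$, all lines hold blocks of $S$ and no further miss occurs. Otherwise there are at most $k-2$, followed by at most $k-1$ up to and including the second flip. At that point all lines hold blocks of $S$. This proves the upper bound.

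For the lower bound, let $M_\tau$ and $M_\sigma$ be the marked blocks of the two runs. For $x\ne y$, let $K(x,y)$ denote the following situation: both caches hold the same $k$ blocks, possibly in different lines, $M_\tau=\{x\}$, and $M_\sigma$ contains all of these blocks except $y$.

*Start.* Let $\tau$ begin with
$$1,\ (1,\dots,k),\ (1,\dots,k-2),\ (1,\dots,k-2),\ k-1,$$
and cut block 1 after the first access. After the access to $k$, both caches hold $1,\dots,k$, with $M_\tau=\{k\}$ and $M_\sigma=\{k-1,k\}$. The next pass flips the $\sigma$-cache, and the following pass marks $1,\dots,k-2$ in it. The final access flips the $\tau$-cache. We reach $K(k-1,k)$.

*Steering.* In $K(x,y)$, access $y$ and then the remaining $k-2$ blocks other than $x$, ending with any chosen block $z$. All these accesses hit, and we reach $K(z,x)$. After at most two such moves, the second argument is the block in the last line of the $\tau$-cache.

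*Round.* In this situation $K(x,y)$, access a fresh block. The $\sigma$-cache evicts $y$ and flips. Then, $k-2$ times, access the block that the $\tau$-cache has just evicted. These are the old blocks other than $x$ and $y$, and they hit in the $\sigma$-cache. The last of them, say $z$, evicts $y$ from the $\tau$-cache and flips it. We reach $K(z,x)$, with $k-1$ misses on $\tau$ and one on $\sigma$.

Steering and rounds can be repeated indefinitely. ∎

**Theorem 9 (Split Competitiveness: $\mathrm{PLRU}(k)$).** For $k=2^d\ge4$, $\alpha(\mathrm{PLRU}(k))=\infty$.

*Proof.* Up to $k$ misses in a row overwrite distinct lines. This follows by induction on the tree, since the root pointer alternates. So a sequence $u$ of $k$ distinct blocks fills the cache.

Pick a cached block $x$. For $j=1,\dots,d$, pick a cached block $c_j$ whose lowest common ancestor with $x$ has height $j$. Accessing $c=c_1\cdots c_d$ directs all pointers above the line of $x$ towards that line. For a fresh block $z$, let
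$$\tau=u\,(x\,c\,z\,c)^T.$$
Here $x$ and $z$ keep evicting each other, so $m(\tau)\ge2T$.

Now cut all blocks after $u$. The next $d+2\le k$ accesses miss and fill distinct lines. All later accesses hit, so $m(\sigma)$ does not grow with $T$. ∎

Table I summarizes these results. All three lower bounds use a single gap. Improving on any of them therefore requires width $\Omega(n)$ by Theorem 3. Doing so in near-linear time, by any method, would give near-linear triangle detection by Theorem 4.

*Table I. Best factor within which a compact analysis can bound the number of misses.*

| Policy | Factor | Depth $L$ that attains it |
|---|---|---|
| $\mathrm{LRU}(k)$ | $1$ (Th. 5) | $k$ |
| $\mathrm{FIFO}(k)$ | $k$ (Th. 7) | $2k-1$ |
| $\mathrm{NMRU}(k)$, $k\ge3$ | in $[k-1,\,2k-3]$ (Th. 8) | $2k-2$ |
| $\mathrm{PLRU}(k)$, $k\ge4$ | $\infty$ (Th. 9) | none |

For FIFO, a higher polynomial running time does not help much either.

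**Theorem 10 (Parameterized Hardness: FIFO).** Let $\varepsilon>0$ and let $f$ be computable. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no sound analysis that takes $k$ as input and runs in time $f(k)n^{O(1)}$ bounds the worst-case number $W$ of $\mathrm{FIFO}(k)$ misses by at most $(1-\varepsilon)kW+f(k)$.

*Proof.* For every constant $\gamma>1$, it is W[1]-hard, with parameter $h$, to distinguish graphs that have a dominating set of size $h$ from graphs that have none of size at most $\gamma h$ [17], [18]. Fix an integer $\gamma\ge\max(2,1/\varepsilon)$. Put $k=\gamma h$ and $d=k-h\ge(1-\varepsilon)k$.

Treat the vertices of the graph as blocks. Let the program fragment $D$ access, for each vertex, any one member of its closed neighborhood, and then any $h$ vertices. With fresh blocks $b_i$, $e_i$, and $z$, consider the unrolled program
$$(b_1\cdots b_d)\;D\;(b_d\cdots b_1)\,(e_1\cdots e_h)\,(b_1\cdots b_d)\;(z\,e_1\cdots e_h\,b_1\cdots b_d)^{(d+1)T}.$$
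We list cache contents from oldest to newest.

In the first case, some path through $D$ accesses exactly $h$ distinct blocks and evicts nothing. The reversed pass hits, and the next two passes miss. The loop starts in state $(e_1,\dots,e_h,b_1,\dots,b_d)$ and has only misses. Thus $W\ge(k+1)(d+1)T$.

In the second case, every path through $D$ evicts all $b_i$. The loop then starts in state $(b_d,\dots,b_1,e_1,\dots,e_h)$. Its first iteration misses on $z$ and $b_d$. The next $d-1$ iterations miss on $b_{d-1},\dots,b_1$, one each. The following iteration misses on $e_1,\dots,e_h$ and restores the state. Thus $W\le n_0+(k+1)T$, where $n_0$ is the number of accesses on a path before the loop.

For $T=dn_0+f(k)+1$, the assumed analysis separates the two cases. ∎

## VIII. Exploiting Exactness in WCET Analysis

WCET tools do not unroll loops. They build an *abstract execution graph*, whose edges are labeled with hits and misses, and maximize over its paths subject to loop bounds [1]. For LRU, we now construct a small graph of this kind that contains no spurious misses.

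**Theorem 11 (Exact Analysis with Loops: $\mathrm{LRU}(k)$).** For $n$ blocks, there is a nondeterministic automaton with $k^{O(k)}\log^2n$ states that reads access sequences and labels each access as a hit or a miss. On every sequence:

1. some run produces the pattern of $\mathrm{LRU}(k)$, and
2. no run labels an $\mathrm{LRU}(k)$ hit as a miss.

Consequently, let a program of description length $n$ be built from accesses, sequences, branches, loops with bounds given in binary, and calls to non-recursive procedures. Its exact worst-case cost can be computed with $k^{O(k)}n\log^6n$ arithmetic operations.

*Proof.* By [16], one can construct in time $2^{O(k)}n\log n$ a family $\mathcal H$ of $2^{O(k)}\log n$ maps from blocks to $2k$ colors, such that every set of at most $2k$ blocks is colored injectively by some member.

A *probe* consists of a map $h\in\mathcal H$ and a stack of colors of depth $k$. An access to $b$ updates this stack with $h(b)$. The probe *certifies* the access if, before the update, its stack is full and does not contain $h(b)$.

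The automaton holds two probes. Initially each has an arbitrary map and a stack filled with $k$ dummy colors. Before any access, either probe may be restarted with any map and an empty stack. An access is labeled as a miss exactly when some probe certifies it.

For property 2, suppose an access to $b$ hits. Then fewer than $k$ distinct blocks were accessed since the preceding access to $b$. A probe restarted after that access is not yet full. Any other probe still holds $h(b)$. So no probe certifies the access.

For property 1, partition the sequence greedily into maximal phases with at most $k$ distinct blocks. Give the first probe a map that is injective on phases 1 and 2. It certifies exactly the misses in these phases.

At the start of each phase $j\ge2$, restart the probe that is not responsible for phase $j$. Give it a map that is injective on phases $j$ and $j+1$. If phase $j+1$ exists, then phase $j$ has exactly $k$ distinct blocks. At its end, the probe's stack is therefore the image of the true stack, and the probe certifies exactly the misses of phase $j+1$.

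By properties 1 and 2, the most expensive run on a path has the true cost of that path. Associate with each program fragment the matrix of maximum costs between automaton states. Sequencing is the max-plus product, and branching is the entrywise maximum. A loop with body $M$ and at most $N$ iterations has matrix $\max(I,M)^N$, where $I$ is the max-plus identity. This power is computed by repeated squaring, and each procedure is evaluated once. In total, $O(n)$ matrix operations suffice. ∎

The product of this automaton with any control-flow graph is an abstract execution graph that is exact on each path. Its size exceeds that of the control-flow graph by a factor polylogarithmic in $n$, for fixed $k$.

## IX. Related Work

Competitive analysis of paging goes back to Sleator and Tarjan [12], whose phase argument underlies the upper bound in Theorem 7. Reineke and Grund [2] introduced competitiveness between policies and computed it on finite quotient graphs. Guan et al. [3], [4] developed quantitative analyses for FIFO and NMRU. Kahlen and Reineke [1] unified these approaches, and their framework is our starting point. Envelopes replace its individual inequalities by the strongest relation to LRU ages that a compact analysis can guarantee.

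Split competitiveness is related to *sensitivity* [5], which compares two initial states on the same sequence. A split can perturb the cache repeatedly, but only by invalidating blocks. The predictability metrics of [6] favor LRU because it recovers fastest from an unknown state. Theorem 6 singles out LRU for a different reason, which applies even when the initial state is known.

Exact LRU analyses exist for classification [7] and for persistence [8]. Stock et al. [8] also remark that persistence can be decided in time exponential only in the cache size. Theorems 5 and 11 give the exact worst-case cost, for which earlier exact formulations enumerate cache states [10]. Monniaux and Touzeau [9] show that classification is NP-complete for LRU, so a superpolynomial dependence on $k$ is to be expected. Their results concern exact answers for unbounded $k$. Ours concern approximation, and they separate the policies at fixed $k$.

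Our algorithms build on representative families [13], [14] and color coding [15], [16]. For a single gap, the proof of Theorem 3 is the familiar one-way communication bound for set membership.

## X. Conclusions

On acyclic programs, the precision that a compact analysis can guarantee is determined by how the replacement policy reacts to splitting blocks. One linear-time analysis attains this precision for every finite-state policy, and it needs no manual competitiveness proofs. It is exact for LRU. For FIFO and NMRU, a loss linear in the associativity is unavoidable, and for tree-PLRU no finite factor is possible.

Several questions remain open. The split ratio of NMRU is computable for each $k$, but we have no closed form for it. Loop bounds are handled without unrolling only for LRU. Summing our bounds over cache sets is sound but need not be exact. Finally, the constants grow quickly with the associativity and we have not implemented the analyses, so their cost on benchmarks is unknown.

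## References

[1] S. Kahlen and J. Reineke, "A unified framework for quantitative cache analysis," arXiv:2503.16588, 2025.

[2] J. Reineke and D. Grund, "Relative competitive analysis of cache replacement policies," *LCTES*, 2008.

[3] N. Guan, X. Yang, M. Lv, and W. Yi, "FIFO cache analysis for WCET estimation: A quantitative approach," *DATE*, 2013.

[4] N. Guan, M. Lv, W. Yi, and G. Yu, "WCET analysis with MRU cache: Challenging LRU for predictability," *ACM TECS*, 2014.

[5] J. Reineke and D. Grund, "Sensitivity of cache replacement policies," *ACM TECS*, 2013.

[6] J. Reineke, D. Grund, C. Berg, and R. Wilhelm, "Timing predictability of cache replacement policies," *Real-Time Systems*, 2007.

[7] V. Touzeau, C. Maïza, D. Monniaux, and J. Reineke, "Fast and exact analysis for LRU caches," *POPL*, 2019.

[8] G. Stock, S. Hahn, and J. Reineke, "Cache persistence analysis: Finally exact," *RTSS*, 2019.

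[9] D. Monniaux and V. Touzeau, "On the complexity of cache analysis for different replacement policies," *J. ACM*, 2019.

[10] Y.-T. S. Li, S. Malik, and A. Wolfe, "Cache modeling for real-time software: Beyond direct mapped instruction caches," *RTSS*, 1996.

[11] C. Berg, "PLRU cache domino effects," *WCET*, 2006.

[12] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[13] F. V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh, "Efficient computation of representative families with applications in parameterized and exact algorithms," *J. ACM*, 2016.

[14] H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof, "Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth," *Inf. Comput.*, 2015.

[15] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, 1995.

[16] M. Naor, L. J. Schulman, and A. Srinivasan, "Splitters and near-optimal derandomization," *FOCS*, 1995.

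[17] Y. Chen and B. Lin, "The constant inapproximability of the parameterized dominating set problem," *FOCS*, 2016.

[18] Karthik C. S., B. Laekhanukit, and P. Manurangsi, "On the parameterized complexity of approximating dominating set," *J. ACM*, 2019.

[19] M. Probst Gutenberg, V. Vassilevska Williams, and N. Wein, "New algorithms and hardness for incremental single-source shortest paths in directed graphs," *STOC*, 2020.

[20] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783, 2026.
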